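\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{A Darmois--Skitovich Theorem for Finitely Valued Random Coefficients and Characterizations of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two linear forms in independent random variables are considered. Their coefficients are random, independent of the variables, and take finitely many values. We prove that if the forms are independent, then every variable that enters both simultaneously with positive probability has a finite exponential moment. Every distribution with an exponential moment occurs in this way. Neither moments nor identical distribution are assumed. The same holds for non-negative integer variables when multiplication is replaced by thinning. For identically distributed variables of this kind, independence of such thinned forms with a common variable determines the distribution from its mean. Every distribution on the non-negative integers with finite support has a characterization of this type.

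\vspace{0.3cm}
\noindent\textbf{Key words:} Darmois--Skitovich theorem; random coefficients; thinning; Cram\'er's condition; functional equations.
\end{abstract}

\section{Introduction}

The Darmois--Skitovich theorem is the model for characterizations by independence. If two linear forms in independent variables are independent, then each variable that enters both forms is Gaussian (see \cite{KLR}). Forms with random coefficients go back to Zinger and Linnik \cite{ZL}; identically distributed forms of this kind are treated in \cite{ZKM,F}. With random coefficients, independence no longer forces the Gaussian law. Forms in two or three independent identically distributed (i.i.d.) variables with one Bernoulli coefficient characterize the hyperbolic secant and two-point laws among symmetric distributions \cite{K1,K2}, and the exponential law among positive ones \cite{KV}. Klebanov \cite{K3} replaced multiplication by thinning, characterized the geometric and Poisson laws, and suggested that further discrete laws could be reached. Each of these theorems concerns a special pair of forms. They raise two general questions. What remains of the Darmois--Skitovich theorem when the coefficients are random? When does independence of the forms characterize a distribution?

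We study both questions for coefficients with finitely many values, which may depend on each other in any way. For the first question the answer is exact: the Gaussian laws are replaced by the laws that satisfy \emph{Cram\'er's condition}, $\E e^{\epsilon|X|}<\infty$ for some $\epsilon>0$. This holds for ordinary forms (Theorem \ref{th1}) and for thinned forms (Theorem \ref{th2}), with any number of variables and no assumption on their distributions. It fails for bounded coefficients with infinitely many values. If a variable enters both forms in a direction that is not repeated, its transform is even meromorphic in the plane (Theorem \ref{th3}). The proof also gives a version of Rao's theorem on uniqueness of linear structures (Theorem \ref{th4}).

For the second question, let the variables be i.i.d.\ and let at least one of them enter both forms. Then any non-degenerate example of independence is automatically a characterization, up to scale or thinning. We prove this for thinned forms, for non-negative coefficients, and for arbitrary coefficients within the class of symmetric laws (Theorem \ref{th5}). This contains the uniqueness parts of the independence characterizations just quoted. It also yields a characterization, given the mean, of every finitely supported distribution on $\Z_+=\{0,1,\ldots\}$ (Theorem \ref{th6}).

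The classical proof takes logarithms and then finite differences. Here the equation is a sum of products of unknown functions, which are only known to be continuous, and logarithms do not linearize it. Special equations of this shape were solved in \cite{B,AS}. In general the unknown functions need not be smooth. We therefore enlarge them to maximal families of subspaces, and prove that these families are analytic. The smoothing step uses an integration device familiar from the regularity theory of functional equations \cite{Sw,J}. The passage to tails uses the Fourier--Bros--Iagolnitzer transform (see \cite{Sj}).

\section{Main results}

The papers \cite{KV,K3} deal with the forms $(1-p)X+\varepsilon Y$ and $pX+(1-\varepsilon)Y$, where $\varepsilon$ is a Bernoulli variable, and with their thinned versions. The general setting is as follows.

Let $X_1,\ldots,X_n$ be independent real random variables. An \emph{array} is a random vector $(A_1,B_1,\ldots,A_n,B_n)$ that is independent of $(X_1,\ldots,X_n)$ and takes finitely many values. By a value we always mean one taken with positive probability. Put
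\[
L_1=\sum_{j=1}^n A_jX_j,\qquad L_2=\sum_{j=1}^n B_jX_j .
\]
We call $X_j$ \emph{common} if $\p(A_jB_j\neq0)>0$.

Suppose next that the $X_j$ take values in $\Z_+$, that $A_j,B_j\ge0$ and that $A_j+B_j\le1$. Given the array and the variables, each of $X_j$ items is independently counted in $K_1$ with probability $A_j$, counted in $K_2$ with probability $B_j$, or discarded. The totals $K_1,K_2$ over all $j$ are the \emph{thinned forms}. The $\lambda$-thinning of a single variable keeps each item with probability $\lambda\in[0,1]$.

Put $f_j(s)=\E e^{\ii sX_j}$ for ordinary forms and $f_j(s)=\E(1-s)^{X_j}$ for thinned forms. The joint transform, $\E e^{\ii uL_1+\ii vL_2}$ or $\E(1-u)^{K_1}(1-v)^{K_2}$, is the left side of
\begin{equation}\label{ind}
\E\prod_{j=1}^n f_j(A_ju+B_jv)=H_1(u)H_2(v).
\end{equation}
Here $H_1$ and $H_2$ denote its restrictions to $v=0$ and $u=0$. Independence means that (\ref{ind}) holds on $\R^2$ in the first case and on $[0,1]^2$ in the second.

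\begin{thm}\label{th1}
If $L_1$ and $L_2$ are independent, then every common variable satisfies Cram\'er's condition. Conversely, every distribution that satisfies Cram\'er's condition is the distribution of a common variable in a pair of independent forms whose array takes three values.
\end{thm}

Three lemmas precede the proof. Let $r\ge2$, and let $d_kx=\langle n_k,x\rangle$, $0\le k\le r$, be pairwise non-proportional linear forms on $\R^2$ with $|n_k|=1$. We extend them linearly to $\C^2$. Let $e_k$ be a unit vector orthogonal to $n_k$. Then
\[
d_le_k\neq0\quad(l\ne k),\qquad \kappa:=\max_{l\ne k}|d_ln_k|<1 .
\]

\begin{lem}\label{reg}
Let $\sigma_0,\ldots,\sigma_r$ be continuous functions near $0\in\R$ with values in finite-dimensional complex spaces, and let $\sigma_k(0)=0$. Let $\Psi$ be a vector-valued polynomial map such that
\begin{equation}\label{psi}
\Psi\bigl(\sigma_0(d_0x),\ldots,\sigma_r(d_rx)\bigr)=0
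\end{equation}
for $x$ near $0\in\R^2$. Suppose that for each $k$ the derivative $\partial_k\Psi(0)$ in the $k$-th vector argument is injective. Then all $\sigma_k$ are real analytic near $0$.
\end{lem}

\begin{proof}
Put $M_k(x)=\partial_k\Psi(\sigma_0(d_0x),\ldots,\sigma_r(d_rx))$. If $\Lambda_k$ is a left inverse of $M_k(0)$, then $(\Lambda_kM_k(x))^{-1}\Lambda_k$ is a left inverse of $M_k(x)$ for small $x$. It is rational in the $\sigma_l(d_lx)$. Choose $\delta>0$ so that these inverses exist and (\ref{psi}) holds for $|x|\le2\delta$.

\emph{Step 1: the $\sigma_k$ are $C^1$.} Let $J=[-\delta,\delta]$, and let $\Delta_h$ be the forward difference with step $h$. Put
\[
\omega_m(h)=\max_k\,\sup\{|\Delta_{h'}^m\sigma_k(t)|:\ 0<h'\le h,\ \ t,\,t+mh'\in J\}.
\]
Fix $k$, and put $z_l=e_l/d_ke_l$ for $l\ne k$. Thus $d_kz_l=1$ and $d_lz_l=0$. For $t,t+rh\in J$ consider the points
\[
x=tn_k,\qquad x_I=x+h\sum_{l\in I}z_l,\qquad I\subset\{0,\ldots,r\}\setminus\{k\}.
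\]
We have $d_kx_I=t+|I|h\in J$. For $l\ne k$ we have $|d_lx_I|\le\kappa\delta+O(h)$, so $d_lx_I\in J$ for small $h$. Since $\omega_1(Ch)\le(C+1)\omega_1(h)$, Taylor's formula for $\Psi$ gives, uniformly in $t$,
\[
\sum_{l=0}^r M_l(x)\bigl(\sigma_l(d_lx_I)-\sigma_l(d_lx)\bigr)=O(\omega_1(h)^2).
\]
Multiply by $(-1)^{r-|I|}$ and sum over $I$. The terms with $l\ne k$ cancel, and $M_k(x)\Delta_h^r\sigma_k(t)$ remains. Hence
\begin{equation}\label{mod}
\omega_r(h)=O(\omega_1(h)^2),\qquad h\to0 .
\end{equation}

Marchaud's inequality \cite[Ch.~2, \S8]{DL} states that for $1\le m<r$ and $0<h<\delta$,
\[
\omega_m(h)\le Ch^m\Bigl(1+\int_h^\delta\frac{\omega_r(t)}{t^{m+1}}\,dt\Bigr),
\]
where $C$ depends only on $r$, $\delta$ and the suprema of the $|\sigma_k|$. Take $m=1$ and put $\phi(h)=\omega_1(h)/h$. By continuity and (\ref{mod}), $C\omega_r(t)\le\omega_1(t)/4$ for $t$ below some $h_0$. Therefore
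\[
\phi(h)\le C_1+\frac14\int_h^{h_0}\phi(t)\,\frac{dt}t,\qquad 0<h\le h_0 .
\]
Gronwall's inequality gives $\phi(h)\le C_1(h_0/h)^{1/4}$. By (\ref{mod}), $\omega_r(h)=O(h^{3/2})$. It follows that $\omega_2(h)=O(h^{3/2})$; for $r>2$ use Marchaud's inequality with $m=2$.

The quotients $Q_h=\Delta_h\sigma_k/h$ satisfy $Q_{2h}-Q_h=\Delta_h^2\sigma_k/(2h)=O(h^{1/2})$. So they converge locally uniformly in $(-\delta,\delta)$ as $h\to0$ through the powers of $1/2$. The limit is the distributional derivative of $\sigma_k$. Hence $\sigma_k\in C^1(-\delta,\delta)$.

\emph{Step 2: the $\sigma_k$ are $C^\infty$.} Suppose that all of them lie in $C^m(-\delta,\delta)$, $m\ge1$. Differentiate (\ref{psi}) along $n_k$ and apply the left inverse of $M_k$. For $x=tn_k+ye_k$ with $|t|<\delta$ and $|y|<(1-\kappa)\delta$, this gives
\[
\sigma_k'(t)=\sum_{l\ne k}R_l(x)\sigma_l'(d_lx),
\]
with matrices $R_l$ of class $C^m$. Integrate against a smooth function $\chi(y)$ with small support and integral $1$. In the $l$-th term take $d_lx$ as the variable of integration in place of $y$. Then $t$ occurs only in the arguments of $\chi$ and $R_l$. Thus $\sigma_k'\in C^m(-\delta,\delta)$, and induction applies.

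\emph{Step 3: the $\sigma_k$ are analytic.} Differentiate (\ref{psi}) once along each $z_l$, $l\ne k$. The only term with a derivative of order $r$ is $M_k(x)\sigma_k^{(r)}(d_kx)$. The other terms are polynomials in the $\sigma_l^{(j)}(d_lx)$, $j<r$. Now put $x=s\xi$, where $d_l\xi\ne0$ for all $l$. Doing this for each $k$, we see that $Y(s)=(\sigma_l(s\,d_l\xi))_{l}$ solves a system
\[
Y^{(r)}=G(Y,Y',\ldots,Y^{(r-1)}),
\]
where $G$ is holomorphic near the initial data. By Cauchy's existence theorem and uniqueness, $Y$ is analytic near $0$.
\end{proof}

Let $E=\C^N$. A \emph{curve} over a plane domain is a holomorphic map $S$ from that domain into a Grassmannian of subspaces of $E$. An \emph{entire curve} is a curve over $\C$. We use the following standard facts. The subspaces near $S(t_0)$ are graphs of linear maps from $S(t_0)$ to a fixed complement. Along a curve these graph coordinates are meromorphic on the whole domain, being quotients of Pl\"ucker coordinates. So each vector of $S(t_0)$ is the value of a meromorphic section of $S$ that is holomorphic at $t_0$, and off a discrete set $S$ is the kernel of a meromorphic matrix. Conversely, the kernel of a meromorphic matrix agrees with a curve off a discrete set, because a meromorphic map from a plane domain to a projective space is holomorphic. In particular, the intersection of two curves agrees with a curve off a discrete set.

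For a multilinear form $T$ and subspaces $S_k$, the notation $T(S_0,\ldots,S_r)=0$ means that $T$ vanishes on their product.

\begin{lem}\label{curves}
Let $T:E^{r+1}\to\C$ be multilinear and let $U\subset\R^2$ be open and non-empty. Let $\gamma_k:d_k(U)\to E\setminus\{0\}$ be continuous, with
\[
T\bigl(\gamma_0(d_0x),\ldots,\gamma_r(d_rx)\bigr)=0,\qquad x\in U .
\]
Then there are an open disc $D\subset U$ and entire curves $S_0,\ldots,S_r$ such that $\gamma_k(t)\in S_k(t)$ for $t\in d_k(D)$, and
\begin{equation}\label{TS}
T\bigl(S_0(d_0x),\ldots,S_r(d_rx)\bigr)=0
\end{equation}
for all $x\in\C^2$.
\end{lem}

\begin{proof}
Consider all open discs $D\subset U$ together with continuous families of subspaces $S_k(t)\ni\gamma_k(t)$, $t\in d_k(D)$, of constant dimensions $m_k$, for which (\ref{TS}) holds on $D$. The lines spanned by the $\gamma_k$ are an example. Choose $D$ and the $S_k$ so that $\sum_k m_k$ is as large as possible. This maximality survives when $D$ is made smaller.

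\emph{Step 1: each family is determined by the others.} For $x\in D$ let $W_k(x)\subset E^*$ be the span of the functionals
\begin{equation}\label{fun}
T(\xi_0,\ldots,\xi_{k-1},\,\cdot\,,\xi_{k+1},\ldots,\xi_r),\qquad \xi_l\in S_l(d_lx).
\end{equation}
It lies in the annihilator $S_k(d_kx)^\perp$. A \emph{$k$-tuple} is a list of $N$ points $x_i=tn_k+y_ie_k$ of $D$, $1\le i\le N$, with the same $t$. The $k$-tuples form an open set in the space of parameters $(t,y_1,\ldots,y_N)$. Put
\[
V_0=0,\qquad V_i=W_k(x_1)+\cdots+W_k(x_i).
\]
Call the tuple \emph{spanning} if $V_N=S_k(t)^\perp$. We claim that the spanning tuples form an open dense set.

Locally each $V_i$ is spanned by finitely many continuous vector functions. So its dimension is lower semicontinuous, which proves openness. Suppose that some non-empty open set contains no spanning tuple. By semicontinuity it contains an open box $I\times I_1\times\cdots\times I_N$ on which all $\dim V_i$ are constant. Since $\dim V_N<N-m_k$, there is an $i$ with $V_i=V_{i-1}$ on the whole box. Fix $y_1,\ldots,y_{i-1}$. Then $V_{i-1}$ is a continuous function of $t\in I$ alone. It is a proper subspace of $S_k(t)^\perp$, and it contains $W_k(tn_k+ye_k)$ for all $y\in I_i$. Hence, on a disc inside the rectangle $\{tn_k+ye_k:t\in I,\ y\in I_i\}$, we may replace $S_k$ by the strictly larger family $V_{i-1}^\perp$. This contradicts maximality and proves the claim.

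\emph{Step 2: local analyticity.} For $p\in\R^2$ and real numbers $y_{ki}$ consider the finite grid
\[
q_\iota=p+\sum_{k=0}^r y_{k,\iota_k}e_k,\qquad \iota=(\iota_0,\ldots,\iota_r)\in\{1,\ldots,N\}^{r+1}.
\]
It lies in $D$ for a non-empty open set of parameters $(p,y)$. Varying $\iota_k$ alone produces a $k$-tuple. The map from $(p,y)$ to the parameters of this tuple is linear and surjective. By Step 1 we can choose $(p,y)$ so that all these finitely many tuples, for all $k$, are spanning.

The number $d_kq_\iota$ depends only on $\iota^k$, the list $\iota$ with its $k$-th entry deleted. For each $k$ and $\iota^k$ choose a complement of $S_k(d_kq_\iota)$. For small $t$ write $S_k(d_kq_\iota+t)$ as the graph of a linear map $\sigma_{k,\iota^k}(t)$ from $S_k(d_kq_\iota)$ to this complement. Let $\sigma_k$ be the list of these maps over all $\iota^k$. Equation (\ref{TS}) at the points $q_\iota+x$ reads
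\[
T\bigl(\xi_0+\sigma_{0,\iota^0}(d_0x)\xi_0,\ \ldots,\ \xi_r+\sigma_{r,\iota^r}(d_rx)\xi_r\bigr)=0,
\]
where $\iota$ is arbitrary and $\xi_l$ runs through a basis of $S_l(d_lq_\iota)$. This is a system of the form (\ref{psi}).

Let $(\theta_{\iota^k})$ lie in the kernel of $\partial_k\Psi(0)$. Then the range of $\theta_{\iota^k}$ is annihilated by $W_k(q_\iota)$ for all $N$ values of $\iota_k$. The tuple is spanning, so this range lies in $S_k(d_kq_\iota)$. It also lies in the chosen complement, so $\theta_{\iota^k}=0$. Thus Lemma \ref{reg} applies, and each $S_k$ is real analytic near each $d_kq_\iota$.

\emph{Step 3: continuation to $\C$.} Replace $D$ by a small disc of radius $\rho$ about one grid point, and take that point as the origin. We may assume that all $S_k$ extend to curves over the complex disc $|t|<\rho$. Let $R\ge\rho$ be the supremum of the radii to which they all extend, and suppose that $R<\infty$. Choose $\epsilon>0$ with $\kappa(R+\epsilon)+\epsilon<R$.

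Fix $k$. By Step 1 there is a spanning tuple $x_i=t_0n_k+y_ie_k$ in $D$ with all $|y_i|<\epsilon$. It remains spanning when $t_0$ is replaced by a nearby real $t$. Then $S_k(t)$ is the common kernel of the functionals (\ref{fun}) at the points $tn_k+y_ie_k$. For each $i$ let the $\xi_l$ in (\ref{fun}) run through meromorphic sections of $S_l$ that form a basis at $d_lx_i$. For $l\ne k$ and complex $t$ with $|t|<R+\epsilon$ we have
\[
|d_l(tn_k+y_ie_k)|\le\kappa|t|+|y_i|<R .
\]
So these functionals are meromorphic in $|t|<R+\epsilon$, and their common kernel continues $S_k$ to that disc. This holds for every $k$, contrary to the definition of $R$.

Hence the $S_k$ are entire curves. The set where (\ref{TS}) holds is an analytic subset of $\C^2$ that contains the real disc $D$, so it is all of $\C^2$.
\end{proof}

The last lemma is the place where positivity is used.

\begin{lem}\label{tail}
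Let $g_1,\ldots,g_m$ be the characteristic functions of distributions $\mu_1,\ldots,\mu_m$. Let $w_0,\ldots,w_m$ be holomorphic near $0$, with $\re w_\nu(0)>0$ for $\nu\ge1$. If $\sum_{\nu=1}^m w_\nu g_\nu=w_0$ on a real neighborhood of $0$, then each $\mu_\nu$ satisfies Cram\'er's condition.
\end{lem}

\begin{proof}
Choose $\delta>0$ so that the relation holds on $[-\delta,\delta]$, all $w_\nu$ are holomorphic on the closed disc $|s|\le2\delta$, and $\re w_\nu>0$ there for $\nu\ge1$. For real $\xi$ and large $\lambda$ put
\[
k_\nu(\xi)=\int_{-\delta}^{\delta}w_\nu(s)e^{-\lambda s^2/2+\ii s\xi}\,ds .
\]
Let $\tau$ be the point of $[-\delta,\delta]$ nearest to $\xi/\lambda$. Replace the path by the broken line through $-\delta$, $-\delta+\ii\tau$, $\delta+\ii\tau$, $\delta$. At a point $s=a+\ii\theta$ of this line we have $\theta\xi\ge\lambda\theta^2$. So the exponential factor has modulus at most $e^{-\lambda|s|^2/2}$.

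The vertical sides therefore contribute $O(e^{-\lambda\delta^2/2})$, uniformly in $\xi$. So does the horizontal side if $|\xi|>\delta\lambda$. If $|\xi|\le\delta\lambda$, the horizontal side contributes
\[
e^{-\xi^2/(2\lambda)}\int_{-\delta}^{\delta}w_\nu(a+\ii\xi/\lambda)e^{-\lambda a^2/2}\,da ,
\]
which has positive real part for $\nu\ge1$. Thus there are constants $c,C>0$ such that, for all real $\xi$ and all large $\lambda$,
\[
\re k_\nu(\xi)\ge c\lambda^{-1/2}\,\mathbf 1_{\{|\xi|\le1\}}-Ce^{-\lambda\delta^2/2},\qquad \nu\ge1 .
\]

Multiply the given relation by $e^{-\lambda s^2/2-\ii sx}$ and integrate over $[-\delta,\delta]$. We obtain
\[
\sum_{\nu=1}^m\int k_\nu(y-x)\,\mu_\nu(dy)=k_0(-x).
\]
Take $\lambda=|x|/(2\delta)$. Then $|x|>\delta\lambda$, and the right side is $O(e^{-\delta|x|/4})$. Taking real parts gives $\mu_\nu([x-1,x+1])=O(|x|^{1/2}e^{-\delta|x|/4})$ as $|x|\to\infty$.
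\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We begin with the construction. Let $X$ have characteristic function $f$, and let $\E e^{\epsilon|X|}<\infty$. The hyperbolic secant density $\epsilon/(\pi\cosh\epsilon x)$ has characteristic function $h(s)=1/\cosh(\pi s/2\epsilon)$. As observed in \cite{K1},
\begin{equation}\label{sech}
h\Bigl(\frac{u+v}2\Bigr)h\Bigl(\frac{u-v}2\Bigr)\frac{h(u)+h(v)}2=h(u)h(v).
\end{equation}
Let $G$ be standard Gaussian and independent of $X$. The density of $X+G$ at $x$ is at most $C\,\E e^{-\epsilon|x-X|}\le C'e^{-\epsilon|x|}$. So for small $\eta>0$,
\[
h(s)=\eta f(s)e^{-s^2/2}+(1-\eta)g(s),
\]
where $g$ is the characteristic function of some variable $Z$. Take $X,G,Z,V_1,V_2,V_3$ independent, where each $V_i$ has characteristic function $h$. Choose the array so that
\[
(L_1,L_2)=V_2\,(\tfrac12,-\tfrac12)+
\begin{cases}
V_1\,(\frac12,\frac12)+V_3\,(0,1)&\text{with probability }1/2,\\
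(X+G)\,(\frac12,\frac12)+V_3\,(1,0)&\text{with probability }\eta/2,\\
Z\,(\frac12,\frac12)+V_3\,(1,0)&\text{with probability }(1-\eta)/2 .
\end{cases}
\]
The joint characteristic function is the left side of (\ref{sech}). So the forms are independent, and $X$ is common.

Now let $L_1,L_2$ be any independent forms. Let the array take the values $(a_{\nu j},b_{\nu j})_j$ with probabilities $c_\nu>0$, $1\le\nu<N$. Choose $d_0,\ldots,d_r$ to include $u$ and $v$, and so that every non-zero form $a_{\nu j}u+b_{\nu j}v$ equals $\lambda_{\nu j}d_k$ for some $k$. Number them so that $d_0$ is any prescribed one other than $u$ and $v$. Let $Y_{\nu k}$ be the sum of $\lambda_{\nu j}X_j$ over those $j$ whose form is a non-zero multiple of $d_k$, and let $g_{\nu k}$ be its characteristic function. Put $c_N=-1$. Put $g_{Nk}=H_1$ if $d_k=u$, $g_{Nk}=H_2$ if $d_k=v$, and $g_{Nk}=1$ otherwise. Equation (\ref{ind}) becomes
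\begin{equation}\label{sum}
\sum_{\nu=1}^N c_\nu\prod_{k=0}^r g_{\nu k}(d_kx)=0 .
\end{equation}

We shall show that each $g_{\nu0}$ belongs to a law that satisfies Cram\'er's condition. Besides (\ref{sum}), the argument uses only that the $g_{\nu k}$ are characteristic functions, that the $c_\nu$ are real and non-zero, and that
\begin{equation}\label{sign}
g_{\nu0}\equiv1\quad\text{whenever } c_\nu<0 .
\end{equation}
Put
\[
\gamma_k=(g_{1k},\ldots,g_{Nk}),\qquad T(\xi_0,\ldots,\xi_r)=\sum_{\nu=1}^Nc_\nu\prod_{k=0}^r\xi_{k\nu},
\]
where $\xi_{k\nu}$ is the $\nu$-th coordinate of $\xi_k$. Let $U$ be a disc about the origin on which no $\gamma_k(d_kx)$ vanishes and $\re\prod_{l\ge1}g_{\nu l}(d_lx)>0$ for all $\nu$. The disc given by Lemma \ref{curves} may miss the line $d_0=0$. To reach this line we pass to minimal curves.

Consider the open segments $I\subset U$ of the line $d_0=0$, together with entire curves $\Gamma_1,\ldots,\Gamma_r$ such that $\gamma_l(t)\in\Gamma_l(t)$ on the open interval $d_l(I)$. The choice $\Gamma_l=E$ is always possible. Choose $I$ and the $\Gamma_l$ so that $\sum_l\dim\Gamma_l$ is as small as possible. If an entire curve $S$ contains $\gamma_l$ on an open subinterval of $d_l(I)$, then $\Gamma_l\subset S$ everywhere. Otherwise we could shorten $I$ and replace $\Gamma_l$ by the curve of smaller dimension defined by $\Gamma_l\cap S$.

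Fix $p\in I$ and a disc $U_0\subset U$ about $p$ with $d_l(U_0)\subset d_l(I)$ for all $l\ge1$. Apply Lemma \ref{curves} to an arbitrary non-empty open subset of $U_0$. The curves it provides satisfy $\Gamma_l\subset S_l$ for $l\ge1$. Hence
\begin{equation}\label{hull}
T\bigl(\gamma_0(d_0x),\Gamma_1(d_1x),\ldots,\Gamma_r(d_rx)\bigr)=0
\end{equation}
on a dense subset of $U_0$. By continuity, (\ref{hull}) holds on all of $U_0$.

Take meromorphic sections $\xi_l$ of $\Gamma_l$, holomorphic at $d_lp$, with $\xi_l(d_lp)=\gamma_l(d_lp)$. Put $x=p+sn_0$ in (\ref{hull}), so that $d_0x=s$. For small real $s$ we get
\begin{equation}\label{rel}
\sum_{\nu=1}^N w_\nu(s)g_{\nu0}(s)=0,\qquad w_\nu(s)=c_\nu\prod_{l=1}^r\xi_{l\nu}(d_lp+s\,d_ln_0).
\end{equation}
The $w_\nu$ are meromorphic in $\C$ and holomorphic at $0$. By the choice of $U$, $\re w_\nu(0)>0$ when $c_\nu>0$. By (\ref{sign}), the terms with $c_\nu<0$ are holomorphic at $0$. Lemma \ref{tail} now gives the assertion about the $g_{\nu0}$.

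Finally, let $X_j$ be common. Choose $\nu$ with $a_{\nu j}b_{\nu j}\ne0$, and let $d_0$ be proportional to $a_{\nu j}u+b_{\nu j}v$. Then $\lambda_{\nu j}X_j$ is an independent summand of $Y_{\nu0}$. By Fubini's theorem it inherits an exponential moment.
\end{proof}

We turn to thinned forms.

\begin{thm}\label{th2}
If $K_1$ and $K_2$ are independent, then every common variable satisfies Cram\'er's condition. Conversely, every distribution on $\Z_+$ that satisfies Cram\'er's condition is the distribution of a common variable in a pair of independent thinned forms whose array takes three values.
\end{thm}

\begin{proof}
The geometric law with mean $m$ has probabilities $m^k/(1+m)^{k+1}$ and transform $h(s)=1/(1+ms)$. It satisfies the identity of \cite{K3},
\[
h\Bigl(\frac{u+v}2\Bigr)\frac{h(u)+h(v)}2=h(u)h(v).
\]
Let $X$ satisfy Cram\'er's condition. For large $m$ and then small $\eta>0$, this geometric law is a mixture of the law of $X$, with weight $\eta$, and the law of some $Z$. Use the array from the preceding proof with geometric $V_1,V_3$, omitting $G$ and $V_2$. The identity shows that the thinned forms are independent.

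Now let $K_1,K_2$ be any independent thinned forms. Choose the $d_k$ as before, with all $n_k$ in the closed positive quadrant. Then $\lambda_{\nu j}=(a_{\nu j}^2+b_{\nu j}^2)^{1/2}\le1$. Define $Y_{\nu k}$ with independent $\lambda_{\nu j}$-thinnings of the $X_j$ in place of $\lambda_{\nu j}X_j$, and put $g_{\nu k}(t)=\E(1-t)^{Y_{\nu k}}$. Define $g_{Nk}$, $\gamma_k$ and $T$ as before. Equation (\ref{sum}) holds on $U=(0,1)^2$, where its factors $g_{\nu k}(d_kx)$ are positive.

All $g_{\nu k}$ are holomorphic in $\Omega=\{|1-t|<1\}$ and continuous on $\overline\Omega$, and $d_k(U)\subset\Omega$. Lemma \ref{curves} gives entire curves $S_k$ with $\gamma_k(t)\in S_k(t)$ on an interval in $\Omega$. By the identity theorem and continuity, this inclusion holds on $\overline\Omega$. In particular, $\gamma_l(0)=(1,\ldots,1)\in S_l(0)$.

Choose meromorphic sections $\xi_l$ of $S_l$, $l\ge1$, with this value at $0$, and put $x=sn_0$ in (\ref{TS}). We obtain (\ref{rel}) with $p=0$ for all $s\in\overline\Omega$ near $0$, and now $w_\nu(0)=c_\nu$. The substitution $s=1-e^{\ii\theta}$ turns $g_{\nu0}$ into the characteristic function of $Y_{\nu0}$. By Lemma \ref{tail}, $Y_{\nu0}$ satisfies Cram\'er's condition. If the thinning of $X_j$ is one of its summands, then for small $\epsilon>0$
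\[
\E(1+\lambda_{\nu j}\epsilon)^{X_j}\le\E(1+\epsilon)^{Y_{\nu0}}<\infty .
\]
Every common variable is covered by a suitable choice of $\nu$ and $d_0$.
\end{proof}

\begin{rem}\label{inf}
In Theorems \ref{th1} and \ref{th2}, finiteness of the set of values cannot be weakened to boundedness. Let $G_1,G_2$ be gamma variables with shape $2$ and scale $1$, let $U_1,U_2$ be uniform on $[0,1]$, and let all four be independent. The four variables $U_iG_i$, $(1-U_i)G_i$ are independent. Put
\[
X=G_1G_2,\qquad A=U_1U_2,\qquad B=(1-U_1)(1-U_2).
\]
Then $AX$ and $BX$ are independent, although $\p(X>x)\ge e^{-2\sqrt x}$. Since $A+B\le1$, a Poisson variable with random mean $X$ gives the corresponding example for thinned forms.
\end{rem}

In our constructions several variables enter in the same direction. When a direction is not repeated, much more is true.

\begin{thm}\label{th3}
Let the ordinary or the thinned forms be independent, and let $(a,b)$ be a value of $(A_j,B_j)$ with $ab\ne0$. Suppose that the line $\R(a,b)$ contains no other non-zero value of $(A_j,B_j)$ and no non-zero value of $(A_l,B_l)$, $l\ne j$. Then $f_j$ extends to a meromorphic function on $\C$.
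\end{thm}

\begin{proof}
Choose $d_0$ with $au+bv=\lambda d_0$. Then $g_{\nu0}(s)=f_j(\lambda s)$ if $(a_{\nu j},b_{\nu j})=(a,b)$, and $g_{\nu0}=1$ for all other $\nu$. So (\ref{rel}) reads $w(s)f_j(\lambda s)=\widetilde w(s)$, where $w,\widetilde w$ are meromorphic in $\C$ and $\re w(0)>0$. By Theorem \ref{th1} or \ref{th2}, $f_j$ is holomorphic near the real line or near $\overline\Omega$, respectively. The identity theorem shows that $\widetilde w/w$ continues $f_j(\lambda s)$.
\end{proof}

Rao's theorem on linear structures \cite[Ch.~10]{KLR} says that a direction which occurs in only one of two representations of a random vector carries a Gaussian variable. It has the following counterpart.

\begin{thm}\label{th4}
Let $\sum_jX_j\mathbf A_j$ and $\sum_lX_l'\mathbf A_l'$ be finite sums with the same distribution in $\R^m$, $m\ge2$. In each sum let the real variables be independent, and let the system of coefficient vectors be independent of them and take finitely many values. If some non-zero value of $\mathbf A_j$ is not proportional to any non-zero value of any $\mathbf A_l'$, then $X_j$ satisfies Cram\'er's condition.
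\end{thm}

\begin{proof}
A generic linear map onto $\R^2$ keeps the finitely many non-zero values non-zero, and keeps non-proportional values non-proportional. So let $m=2$. Subtract the second characteristic function from the first and group the factors by direction, including $u$ and $v$ among the $d_k$. After a generic rotation the given value defines a third form $d_0$. We obtain (\ref{sum}), and (\ref{sign}) holds by hypothesis. The argument following (\ref{sign}) completes the proof.
\end{proof}

We now come to characterizations by i.i.d.\ variables. Call a distribution a \emph{solution} for an array if the forms are independent when all $X_j$ have this distribution.

\begin{thm}\label{th5}
Fix an array with $\p(A_jB_j\ne0)>0$ for some $j$.
\begin{enumerate}
\item[(a)] For thinned forms, every solution has a finite mean and is determined by it. Of any two solutions, one is a thinning of the other.
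\item[(b)] For ordinary forms with all $A_j,B_j\ge0$, any two solutions not concentrated at $0$ differ by a non-zero real scale factor.
\item[(c)] For ordinary forms with coefficients of any sign, any two non-degenerate symmetric solutions differ by a scale factor.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorems \ref{th1} and \ref{th2}, the transform of a solution is a convergent series $f(s)=1+\sum_{m\ge1}\alpha_ms^m$ near $0$, and this series determines the distribution. Equation (\ref{ind}) holds in a complex neighborhood of the origin. Compare the coefficients of $u^kv^l$, where $k,l\ge1$ and $k+l=m$. This gives
\[
\binom mk\Bigl(\sum_{j=1}^n\E A_j^kB_j^l\Bigr)\alpha_m=Q_{kl}(\alpha_1,\ldots,\alpha_{m-1}),
\]
where the polynomial $Q_{kl}$ depends only on the distribution of the array.

In cases (a) and (b) take $l=1$. The sum is positive, so $\alpha_1$ determines all $\alpha_m$. In particular, $\alpha_1=0$ only for the solution $f\equiv1$. In case (c) the odd coefficients vanish. For even $m\ge4$ take $l=2$. The sum is again positive, so $\alpha_2$ determines all $\alpha_m$.

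It remains to note that $f(\lambda s)$ satisfies (\ref{ind}) whenever $f$ does. For ordinary forms this is a change of scale. For thinned forms and $0\le\lambda\le1$ it is the $\lambda$-thinning.
\end{proof}

Thus a characterization follows as soon as one example has been verified. This gives many new discrete characterizations.

\begin{thm}\label{th6}
Let $\mu$ be a distribution on $\Z_+$ with finite support. There is an array with $n=2$ and the following property. If $X_1,X_2$ are i.i.d.\ in $\Z_+$ and have the same mean as $\mu$, then $K_1$ and $K_2$ are independent if and only if $X_1$ has distribution $\mu$.
\end{thm}

\begin{proof}
Let $d$ be the largest point of the support. The case $d=0$ is trivial, so let $d\ge1$. If $X$ has distribution $\mu$, its transform is $f(s)=\sum_{k=0}^d(-s)^k\,\E\binom Xk$, and all $d+1$ coefficients are non-zero. By the Vandermonde determinant, the functions $f(ps/d)$, $p=0,\ldots,d$, form a basis of the real polynomials of degree at most $d$. Hence
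\[
f\Bigl(\frac{u+v}2\Bigr)=\sum_{p,q=0}^d\beta_{pq}\,f\Bigl(\frac{pu}d\Bigr)f\Bigl(\frac{qv}d\Bigr)
\]
with real $\beta_{pq}$. At $u=v=0$ this gives $\sum\beta_{pq}=1$. For a sufficiently small $\eta>0$ put
\[
(A_1,B_1,A_2,B_2)=
\begin{cases}
(\frac12,\frac12,0,0)&\text{with probability }\eta,\\
(\frac pd,0,0,\frac qd)&\text{with probability }(d+1)^{-2}-\eta\beta_{pq}.
\end{cases}
\]
For variables with distribution $\mu$, the joint transform of $K_1,K_2$ is
\[
\frac1{(d+1)^2}\sum_{p=0}^df\Bigl(\frac{pu}d\Bigr)\sum_{q=0}^df\Bigl(\frac{qv}d\Bigr).
\]
So $\mu$ is a solution. Since $X_1$ is common, Theorem \ref{th5}(a) shows that no other solution has the same mean.
\end{proof}

\section{Conclusions}

With one value of the coefficient array, the common variables of independent linear forms are Gaussian. With three values they can have any distribution that satisfies Cram\'er's condition, and no larger finite number of values gives more. In particular, the Cauchy, Student and lognormal laws never occur as common variables for such arrays. Nor do the zeta and Sibuya laws for thinned forms. On the other hand, every binomial, hypergeometric or discrete uniform law on $\Z_+$ is characterized, given its mean, by the independence of two thinned forms. We have not listed all distributions that are i.i.d.\ solutions for some array. By Remark \ref{inf}, coefficients with infinitely many values will require a different answer.

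\end{document}
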